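# LEARNING BOLLOBÁS-RIORDAN GRAPHS FROM NOISY CONSENSUS, EDGE BY EDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The probed part of a Bollobás-Riordan graph with $N$ nodes can be learned from roughly $N\log N$ samples of a Laplacian diffusion whose spectral radius $\rho$ is fixed and below one. We ask what happens when $\rho$ approaches or equals one, so that the nodes perform noisy consensus. We assume standard Gaussian inputs, a known $\rho$ bounded away from zero, at least two edges per arriving node, and a probed set with density in $(0,1)$. For probed arrivals $k<\ell$ with $k\to\infty$, we prove that the sample threshold for learning the edge $k\ell$ has order
$$N\left(1-\rho+\ell^{-1/2}+(Nk)^{-1/4}\right)\log \ell .$$
At $\rho=1$, the threshold for recovering almost all probed edges is $\sqrt N\log N$, and the threshold for recovering all of them is $N$. Neither of these two improves if every node is observed. The optimal order is attained by a test that uses two signals and a rough value of the link weight, and whose error bound holds on every graph.

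*Index Terms*— Graph learning, noisy consensus, Bollobás-Riordan graph, partial observability, sample complexity.

## 1. INTRODUCTION AND MOTIVATION

Take a simple graph on $N$ nodes, with adjacency entries $g_{k\ell}$, degrees $d_k$, maximum degree $d_{\max}$ and Laplacian $L$. The node signals start from $y_0=0$ and evolve as
$$y_t=Ay_{t-1}+x_t,\qquad A=\rho I-\gamma L,\qquad \gamma=\frac{\rho\lambda}{d_{\max}},\tag{1}$$
where $\rho,\lambda\in(0,1]$ and the $x_t$ are independent standard Gaussian vectors. (For an empty graph put $d_{\max}=1$.) The matrix $A$ is symmetric and nonnegative, with row sums $\rho$. A learner sees $y_1,\dots,y_T$ on a set $\mathcal S$ of *probed* nodes and must find the edges within $\mathcal S$. The other nodes are *latent*.

Cirillo, Matta and Sayed [1] showed that the Granger estimator solves this problem over Bollobás-Riordan (BR) graphs for fixed $\rho<1$. They motivate the Laplacian policy by double stochasticity. However, $A$ itself is doubly stochastic only at the excluded value $\rho=1$. This suggests a question: *when the network really averages, which edges can be learned first, and how soon?*

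For fixed $\rho<1$, every node forgets its past in a bounded number of steps. At $\rho=1$, node $k$ keeps its value for about $d_{\max}/d_k$ steps. The degree heterogeneity of BR graphs then becomes a range of time scales from $1$ to $\sqrt N$. We show that the edges consequently have polynomially different learning times, and we determine their order.

### 1.1. Related Work

The closest results are [1] and its journal extension [2], where slightly more than $N\log N$ samples are shown to suffice for fixed $\rho<1$. Erdős-Rényi graphs are treated in [3]. Chen, Wang and Shen [4] observed that the lag-one covariance minus the lag-three covariance equals $A$, whatever the latent nodes. Our test uses a differenced form of their estimator when samples are plentiful. To our knowledge, no earlier guarantee for (1) on BR graphs covers $\rho=1$ or $T=o(N)$, or distinguishes among the edges.

Under full observability, Bento, Ibrahimi and Montanari [5] learn Laplacian dynamics by regularized regression, with a bound that diverges as the stability margin vanishes. Their lower bounds [6] control information through causal prediction errors, an idea we also use. That less stable linear systems can be easier to identify was shown in [7]. Mixing-free methods exist for the different model of Gaussian Glauber dynamics [8, 9]. Our main statistic, the cross-variogram, is classical in geostatistics [10].

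**Notation.** The vectors $e_k$ form the standard basis, and $1_{\mathcal U}$ is the indicator vector of a set. We write $a\ll b$ if $a/b\to0$, and $X\lesssim_p Y$ if $X/Y$ is bounded in probability. The two-sided version is $\asymp_p$. "With high probability" is shortened to whp. Positive constants $c,C$ may change from line to line. Kullback-Leibler divergence is denoted by $\mathrm{KL}$.

## 2. BOLLOBÁS-RIORDAN MODEL

Nodes are labeled in order of arrival, and each makes $\eta$ successive *choices*. The $i$-th choice overall selects a node with probability equal to its current degree divided by $2i-1$, where the new edge already counts once at the chooser. Deleting loops and repetitions gives the simple graph $\mathcal G(N)$, which is independent of the inputs. All statements about BR graphs use the following setting.

**Assumption 1.** The parameters $\eta\ge2$ and $\lambda$ are fixed. The value $\rho=\rho_N\le1$ is known and bounded away from zero. The probed set is $\mathcal S=\mathcal S_\infty\cap\{1,\dots,N\}$, where $\mathcal S_\infty$ is a fixed set of integers with natural density $\xi\in(0,1)$.

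Probing each node independently with probability $\xi$ almost surely produces such a set. We need three standard properties.

**P1: Conditional independence** [11]. Let $\tau=(\tau_i)$ be the arrival times of a unit-rate Poisson process. Put $W_0=0$, $W_j=\sqrt{\tau_{\eta j}}$ and $w_j=W_j-W_{j-1}$. The graph can be generated so that, given $\tau$, all choices are independent, and choice $s$ of node $\ell$ equals $j<\ell$ with probability
$$\pi_j=w_j/\sqrt{\tau_{\eta(\ell-1)+s}}.$$
Here $w_j=\zeta_j/(W_j+W_{j-1})$, with $\zeta_j$ i.i.d. Gamma variables of shape $\eta$. Almost surely, $W_j\sim\sqrt{\eta j}$ and $\zeta_j=O(\log j)$. Hölder's inequality and the law of large numbers give, uniformly over large $k$ and $\ell>k$,
$$\mathbb E\pi_k\asymp(\mathbb E\pi_k^2)^{1/2}\asymp\mathbb P[g_{k\ell}=1]\asymp(k\ell)^{-1/2}.\tag{2}$$

**P2: Degrees.** After its own choices, node $j$ has multigraph degree at most $2\eta$. Each later choice $i$ multiplies the conditional mean of the $r$-th rising factorial of this degree by $1+r/(2i-1)$. Hence $(\mathbb E d_j^r)^{1/r}\le Cr\sqrt{N/j}$. Summing fourth moments gives
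$$\max_j d_j\log(j+1)\lesssim_p\sqrt N,\qquad \max_{j\ge k}d_j=o_p(\sqrt N)\quad\text{if }k\to\infty.\tag{3}$$
Taking $r=\lceil3\log N\rceil$ gives $d_{\max}\le C\sqrt N\log N$ with probability $1-O(N^{-2})$.

Conversely, let $j\le N/2$. Given $\tau$, the number of nodes above $N/2$ whose first choice is $j$ is a sum of independent indicators, with mean of order $w_j\sqrt N$. Thus, along any deterministic sequence $j\le N$,
$$\max(1,d_j)\asymp_p\sqrt{N/j},\qquad\text{and}\qquad\gamma\asymp_pN^{-1/2}.\tag{4}$$

**P3: Expansion** ([12]; see [13] for this version of the model). There is $c>0$ such that whp every set $\mathcal B$ of at most $N/2$ nodes has at least $c|\mathcal B|$ multigraph edges leaving it.

**Lemma 1.** *Let $\mathcal H$ be either $\mathcal G(N)$ or the simple graph obtained by omitting one prescribed choice of a node $\ell=\ell_N\to\infty$. Whp, $\mathcal H$ is connected, and the dynamics (1) on $\mathcal H$, or on $\mathcal H$ plus any one edge, satisfies $A\succeq-I/2$ and*
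$$\operatorname{Var}(y_{v,t}-y_{v',t})\le\frac{C}{1-\rho+\gamma\min(d_v,d_{v'})}\tag{5}$$
*for all $v,v',t$. The variance is conditional on the graph, and the degrees are those of $\mathcal H$.*

*Proof.* Whp, $\mathcal G(\ell-1)$ and $\mathcal G(N)$ are connected and $\ell$ has no loop. The endpoints of the omitted choice then stay connected through another choice of $\ell$.

Edge multiplicities are at most $\eta$, so P3 holds for $\mathcal H$ with a smaller constant. A set $\mathcal B$ spans at most $\eta|\mathcal B|$ edges, so $\mathcal H$ has conductance bounded below. Cheeger's inequality gives, for every vector $f$,
$$f^\top Lf\ge c\min_\alpha\sum_v d_v(f_v-\alpha)^2\ge \tfrac c2\min(d_v,d_{v'})(f_v-f_{v'})^2.$$
Adding an edge only increases the left side. Therefore $b^\top L^+b\le C/\min(d_v,d_{v'})$ for $b=e_v-e_{v'}$.

The lower triangular part of the adjacency matrix has row sums at most $\eta+1$ and column sums at most $d_{\max}$. Thus $\|L\|\le d_{\max}+2\sqrt{(\eta+1)d_{\max}}$, and $A\succeq-I/2$ whp. The variance in (5) is then at most
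$$\sum_{i\ge0}b^\top A^{2i}b\le2b^\top(I-A)^+b\le\min\left\{\frac4{1-\rho},\frac{2b^\top L^+b}{\gamma}\right\}.\qquad\square$$

## 3. MAIN RESULTS

### 3.1. A Test on Two Nodes

We first explain why a new estimator is needed. For $\rho<1$, with $\mathcal S'$ the latent set, block inversion shows that the limiting Granger estimator has error
$$A_{\mathcal S\mathcal S'}\left(I-[A^2]_{\mathcal S'\mathcal S'}\right)^{-1}[A^2]_{\mathcal S'\mathcal S};$$
see [3]. All three factors are entrywise nonnegative. One latent common neighbor $v$ of two probed nodes contributes at least $\gamma^2a_{vv}/(1-a_{vv}^2)$. If $d_v$ is bounded, $\gamma\to0$ and $1-\rho=O(\gamma)$, this has the order of a true link weight.

We work with increments instead. For an integer $n\ge1$ and $T'=T-2n+1$, define
$$V=\frac1{2T'}\sum_{t=2n}^T(y_t-y_{t-2n})(y_t-y_{t-2n})^\top,$$
$$Z=\frac1{T-2}\sum_{t=2}^{T-1}(y_{t+1}-y_{t-1})(y_t-y_{t-2})^\top .$$
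Suppose we know $K\ge1$ and a number $\gamma_0$ with $\gamma_0\le\gamma\le K\gamma_0$. Put $\epsilon=1/(400K)$, and let $B$ be a constant depending on $K$, fixed in the proof. For a confidence parameter $z\ge1$, set
$$n=\left\lceil Bz/(T\gamma_0^2)\right\rceil .$$

**The test.** If $n=1$, declare the edge $k\ell$ when $Z_{k\ell}>\gamma_0/2$. If $n\ge2$, declare it when all of the following hold:
$$n\gamma_0\le\epsilon/K,\qquad V_{\ell\ell}\ge(1-\epsilon)n,\qquad V_{kk}\ge n^2\gamma_0,\qquad V_{k\ell}\ge n\gamma_0V_{kk}/8.\tag{6}$$
The first condition is checked before $V$ is computed. The next two check, without knowledge of the degrees, that the lag suits the pair.

**Theorem 1.** *For every $K\ge1$ there is $C_K$ such that the following holds for every graph, all $\rho,\lambda\in(0,1]$, all $z\ge1$ and all $k\ne\ell$. If $k\ell$ is not an edge, the test declares it with probability at most $6e^{-z}$, whatever $T$. If $k\ell$ is an edge and*
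$$T\ge C_K\,z\,\gamma^{-2}\left(1-\rho+\gamma d_\ell+\gamma\sqrt{d_k}\right),\tag{7}$$
*the test misses it with probability at most $6e^{-z}$.*

*Proof.* Write $\phi(a)=\sum_{j=0}^{n-1}a^{2j}$, $\Phi=\phi(A)$, $\phi_v=\phi(a_{vv})$ and $\sigma_v=\|\Phi e_v\|$. Since $0\preceq\Phi\preceq nI$, we have $\sigma_v^2\le n\Phi_{vv}$.

*Step 1: Concentration.* In an eigenmode of $A$ with eigenvalue $a$, the increment $y_t-y_{t-2n}$ has impulse response $h_i=a^i$ for $i<2n$, and $h_i=-a^{i-2n}(1-a^{2n})$ afterwards. Geometric sums give $\sum|h_i|\le4\phi(a)$ and $\sum h_i^2=2\phi(a)$, as well as
$$\mathbb EV=\Phi-\frac{\Phi^2(I-A^{2T'})}{2T'},\qquad \mathbb EZ=A-\frac{A(I-A^{2T-4})}{T-2}.\tag{8}$$
These formulas remain valid for $|a|=1$.

Let $F_v$ be the linear map from all the inputs to the $T'$ increments at node $v$. Young's inequality in each mode, followed by Cauchy-Schwarz over the modes, gives $\|F_v\|\le4\sigma_v$. Also $\|F_v\|_F^2\le2T'\Phi_{vv}$.

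By the Hanson-Wright inequality [14], a standard Gaussian quadratic form with matrix $M$ is within $C(\|M\|_F\sqrt z+\|M\|z)$ of its mean with probability at least $1-2e^{-z}$. Apply this to $F_k^\top F_\ell/(2T')$, using $\|F_k^\top F_\ell\|_F\le\|F_k\|\|F_\ell\|_F$. The bias of $V_{k\ell}$ in (8) is at most $\sigma_k\sigma_\ell/(2T')$. The same argument with lag two applies to $Z$. Thus, if $T\ge4nz$, each of
$$|V_{k\ell}-\Phi_{k\ell}|\le C_0\sigma_k\sqrt{\Phi_{\ell\ell}z/T},\qquad|Z_{k\ell}-a_{k\ell}|\le C_0\sqrt{z/T}\tag{9}$$
has probability at least $1-2e^{-z}$, including for diagonal entries.

Choose $B=\max\{4,(2C_0/\epsilon)^2\}$. If $n=1$, the error in $Z_{k\ell}$ is at most $\epsilon\gamma_0/2$, which proves both claims. From now on $n\ge2$.

*Step 2: The entries of $\Phi$.* Put $p=a_{kk}$ and $q=a_{\ell\ell}$, and let $\nu$ be the indicator vector of the neighbors of $k$. Iterating $Ae_k=pe_k+\gamma\nu$ gives
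$$\Phi e_k=\phi_ke_k+\gamma\sum_{j=0}^{n-1}\sum_{i=0}^{2j-1}p^iA^{2j-1-i}\nu.$$
The coefficients $p^i$ add up to $(1+p)\sum_{j<n}\sum_{i<j}p^{2i}$. This lies in $[n\phi_k/4,\,2n\phi_k]$, because the inner sum lies in $[j\phi_k/n,\,\phi_k]$.

For $r<2n$, the vector $A^r\nu$ has entries in $[0,1]$ and norm at most $\sqrt{d_k}$. Moreover $[A^r]_{\ell\ell}\ge q^{2n}$. Consequently,
$$\phi_k\le\Phi_{kk}\le(1+2n\gamma)\phi_k,\qquad\sigma_k\le\left(1+2n\gamma\sqrt{d_k}\right)\phi_k,\tag{10}$$
$$\Phi_{k\ell}\ge\tfrac14n\gamma\phi_kq^{2n}\ \text{ if }g_{k\ell}=1,\qquad\Phi_{k\ell}\le2n\gamma\phi_k(1-q^{2n})\ \text{ if }g_{k\ell}=0.\tag{11}$$
Under the first condition in (6), we have $n\gamma\le\epsilon$ and $nz/T\le(n\gamma_0)^2/B$. By (9) and (10), with probability at least $1-6e^{-z}$,
$$(1-\tfrac\epsilon2)\phi_v\le V_{vv}\le(1+3\epsilon)\phi_v\quad(v=k,\ell),\qquad|V_{k\ell}-\Phi_{k\ell}|\le\tfrac\epsilon2n\gamma_0\sigma_k.\tag{12}$$

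*Step 3: Unconnected pairs.* Assume (12) and the first three conditions in (6). Then $\phi_\ell\ge(1-4\epsilon)n$. Concavity of $j\mapsto1-q^{2j}$ gives $n-\phi_\ell\ge n(1-q^{2n})/4$, so $1-q^{2n}\le16\epsilon$.

Next, $n^2\gamma_0\le2\phi_k$ and $\gamma d_k\phi_k\le(1-p)\phi_k\le1$. Hence $n^2\gamma^2d_k\le2K$, and $\sigma_k\le4K\phi_k$. By (11) and (12),
$$V_{k\ell}\le34K\epsilon\,n\gamma_0\phi_k<n\gamma_0V_{kk}/8,$$
so no edge is declared.

*Step 4: Connected pairs.* Let $\chi$ be the bracket in (7), and take $C_K=8BK^3/\epsilon$. Since $n\le2Bz/(T\gamma_0^2)$, we get $n\chi\le\epsilon/(4K)$. This gives the first condition in (6), and $q^{2n}\ge1-\epsilon/2$. On the event (12), the second condition follows.

The inequality $\phi_k\ge n/(1+n(1-p^2))$ yields
$$n^2\gamma/\phi_k\le n\gamma+2n^2\gamma(1-\rho+\gamma d_k)\le n\chi+2(n\chi)^2\le1/2,$$
which gives the third. Finally $\sigma_k\le2\phi_k$, so (11) and (12) give $V_{k\ell}\ge n\gamma_0\phi_k/5$ and hence the fourth. $\square$

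On BR graphs, the data supply $\gamma_0$. Put $\widehat\gamma=\rho-|\mathcal S|^{-1}\sum_{v\in\mathcal S}Z_{vv}$. The *calibrated test* takes $K=32\eta/\xi$, and takes for $\gamma_0$ the largest integer power of two not exceeding $\xi\widehat\gamma/(4\eta)$. It declares nothing if $\widehat\gamma\le0$.

**Lemma 2.** *Let $T\gg\sqrt N\log N$. Outside one event of probability $O(N^{-2})$, common to all pairs, the calibrated test obeys the bounds of Theorem 1 with $Ce^{-z}$ in place of $6e^{-z}$.*

*Proof.* The first choice of an isolated node $v$ is a loop, which has probability at most $1/v$ regardless of the past. By Chernoff's bound, the mean degree $\bar d$ over $\mathcal S$ lies in $[1/2,3\eta/\xi]$ with probability $1-O(N^{-2})$.

The quadratic form in $\widehat\gamma$ has rank at most $T|\mathcal S|$ and operator norm $O(1/(T|\mathcal S|))$. By (8), Hanson-Wright and P2, with probability $1-O(N^{-2})$,
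$$|\widehat\gamma-\gamma\bar d|\le C/T+C\sqrt{\log N/(TN)}\le\gamma/4.$$
Then $\gamma_0\le\gamma\le K\gamma_0$. Given the graph, at most $1+\log_2K$ powers of two satisfy these inequalities. Take a union bound over them. $\square$

### 3.2. The Threshold of an Edge

Edges are rare, so a small error probability is achieved by declaring none. We therefore score an estimator $\widehat g$ on a set $\mathcal P$ of pairs by the Jaccard ratio
$$J(\mathcal P)=\frac{\sum_{k\ell\in\mathcal P}\mathbb P[\widehat g_{k\ell}=1\text{ and }g_{k\ell}=1]}{\sum_{k\ell\in\mathcal P}\mathbb P[\widehat g_{k\ell}=1\text{ or }g_{k\ell}=1]}.$$
The limit $J\to1$ means that the expected number of errors is negligible relative to the expected number of edges. Define
$$T_{k\ell}=N\left(1-\rho+\ell^{-1/2}+(Nk)^{-1/4}\right)\log\ell.\tag{13}$$

**Theorem 2.** *Under Assumption 1, let $k<\ell$ be deterministic sequences of probed nodes with $k\to\infty$. If $T\gg T_{k\ell}$, the calibrated test with $z=3\log\ell$ has $J(\{k\ell\})\to1$. If $T\ll T_{k\ell}$, every estimator based on the signals in $\mathcal S$ has $J(\{k\ell\})\to0$.*

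The converse uses three elementary facts.

**(a)** Suppose two processes have Gaussian one-step conditional laws with identity covariance, and their conditional means differ by $\delta_t$. The chain rule gives $\mathrm{KL}=\frac12\sum_t\mathbb E\|\delta_t\|^2$, with expectation under the first law.

**(b)** The positive part of $\log(dP/dQ)$ has $P$-mean at most $\mathrm{KL}(P\|Q)+1$. Hence, for every event $E$ and $z>0$,
$$P(E)\le e^zQ(E)+\min\{1,(\mathrm{KL}(P\|Q)+1)/z\}.\tag{14}$$

**(c)** Let $A\succeq-I/2$ and $0<\theta\le1$. For any vector $b$, the moving average started from $m_0=0$ satisfies
$$m_t=(1-\theta)m_{t-1}+\theta b^\top y_{t-1}\quad\Longrightarrow\quad\mathbb E(b^\top y_t-m_t)^2\le16\|b\|^2/\theta.\tag{15}$$
Indeed, $b^\top y_t-m_t=\sum_{i=0}^{t-1}(1-\theta)^ib^\top(y_{t-i}-y_{t-i-1})$. In each mode, the one-step increment has an impulse response of $\ell^1$ norm at most $4$. The geometric sequence has squared $\ell^2$ norm at most $1/\theta$, and Young's inequality gives (15).

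*Proof of Theorem 2.* Fix one of the $\eta$ choices of $\ell$, and call its outcome $X$. Let $\mathcal F$ be generated by $\tau$ and all other choices, and let $\mathcal H$ be the simple graph that these choices form. If $\mathcal E\in\mathcal F$ holds whp, then (2) and Cauchy-Schwarz give
$$\mathbb P[X=k,\ \mathcal E^c]=\mathbb E[\pi_k1_{\mathcal E^c}]=o\big((k\ell)^{-1/2}\big).\tag{16}$$

*Step 1: Achievability.* Since $T_{k\ell}\ge\sqrt N\log N$ for large $\ell$, Lemma 2 applies. The false alarm probability is $O(\ell^{-3}+N^{-2})=o((k\ell)^{-1/2})$.

The right side of (7) increases with $d_k,d_\ell,d_{\max}$. Evaluate it at their values in $\mathcal H$ plus one. By (4), the result is $\lesssim_pT_{k\ell}$. So (7) holds for every value of $X$ on an $\mathcal F$-event of probability tending to one. Summing (16) over the $\eta$ choices shows that the probability of a missed edge is also $o((k\ell)^{-1/2})$. By (2), $J\to1$.

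*Step 2: Decoys.* For the converse, degrees refer to $\mathcal H$. Let $\mathcal D$ consist of the latent nodes $j\in(\ell^{1/3},2\ell^{1/3}]$ with $\zeta_j\ge1$ that are not adjacent to $\ell$ in $\mathcal H$. Whp, $|\mathcal D|\ge c\ell^{1/3}$, each $j\in\mathcal D$ has $w_j\ge c\ell^{-1/6}$, and $w_k\le1$. Applying Chernoff's bound to the counts in P2, we obtain whp
$$\sum_{j\in\mathcal D}\pi_j\ge\ell^{1/7}\pi_k,\qquad\min_{j\in\mathcal D}d_j\ge c\sqrt N\,\ell^{-1/6}\ge cN^{1/3}.\tag{17}$$
Also whp, $k\ell$ is not an edge of $\mathcal H$ and Lemma 1 applies. By (3) and (4), whp adding $\ell k$ or any $\ell j$ with $j\in\mathcal D$ leaves $d_{\max}$, and thus $\gamma$, unchanged.

Let $P_j$ be the law of the observations given $\mathcal F$ and $X=j$. Put $\theta=(Nk)^{-1/4}$. We claim that
$$\max_{j\in\mathcal D}\mathrm{KL}(P_k\|P_j)\lesssim_p\frac{T}{N(1-\rho+\ell^{-1/2}+\theta)}.\tag{18}$$
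All bounds below are uniform over $j\in\mathcal D$.

*Step 3: Moving the edge.* Let $A$ correspond to $X=k$, and let $A',L'$ correspond to $X=j$. With $b=e_\ell-e_k$, $b'=e_\ell-e_j$ and $f=e_j-e_k$,
$$A'-A=\gamma(fb^\top+b'f^\top).$$
The degrees of $k,\ell,j$ are all at least of order $\sqrt{N/\ell}$ in probability. By (a) and (5), even the trajectories of all $N$ nodes satisfy
$$\mathrm{KL}\lesssim_p\frac{T}{N(1-\rho+\ell^{-1/2})}.\tag{19}$$
Passing to subsequences, it remains to prove (18) when $\theta\gg1-\rho+\ell^{-1/2}$. In that case $D:=\sqrt{N/k}=N\theta^2\to\infty$.

*Step 4: Latent neighbors of $k$.* Let $\mathcal U$ be the set of latent nodes above $N/2$ whose first choice is $k$. By P1, $|\mathcal U|\asymp_pD$. We show that
$$r:=L_{\mathcal H}1_{\mathcal U}+|\mathcal U|e_k\quad\text{satisfies}\quad\|r\|^2\lesssim_pD.\tag{20}$$
Consider the non-loop choices forming $\mathcal H$ that have an endpoint in $\mathcal U$, excluding the first choices of nodes in $\mathcal U$. Let $i_v$ of them point to $v$, and let $o_v\le\eta$ of them be made by $v$. We have $r_k=0$, and $|r_v|\le1_{v\in\mathcal U}+i_v+o_v$ for $v\neq k$. Since $\sum o_v=\sum i_v$,
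$$\|r\|^2\le C\Big(|\mathcal U|+\sum_vi_v^2\Big).$$

Given $\tau$ and $\mathcal U$, the remaining choices are independent. Whp, conditioning on $\mathcal U$ raises their probabilities by at most a factor two. Thus $i_v$ is a sum of independent indicators. Whp, its mean is at most $C|\mathcal U|w_v/\sqrt N$ for every $v\notin\mathcal U$, and at most $C\zeta_v$ for every $v\in\mathcal U$. Using $\sum_vw_v=W_N$,
$$\mathbb E\Big[\sum_vi_v^2\,\Big|\,\tau,\mathcal U\Big]\lesssim_p|\mathcal U|+\frac{|\mathcal U|^2\max_vw_v}{\sqrt N}+\sum_{v\in\mathcal U}\zeta_v^2 .$$
Here $\sup_vw_v<\infty$ almost surely and $D\le\sqrt N$. Given $\tau$, the last sum has mean $\lesssim_p w_kN^{-1/2}\sum_{v\le N}\zeta_v^2\lesssim_pD$. Markov's inequality proves (20).

*Step 5: Hiding the move.* Define a vector supported on latent nodes by
$$u=\frac{1_{\mathcal U}}{|\mathcal U|}+\frac{e_j}{d_j+1}.$$
Since $j,\ell\notin\mathcal U$, we have $L'1_{\mathcal U}=L_{\mathcal H}1_{\mathcal U}$. By (17) and (20),
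$$\|u\|^2\lesssim_pD^{-1},\qquad\|L'u-f\|^2\le\frac{2\|r\|^2}{|\mathcal U|^2}+\frac2{d_j+1}\lesssim_pD^{-1/2}.$$

Let $y$ evolve under $A$, take $m_t$ from (15), and set $\widetilde y_t=y_t+um_t$. This lets the latent nodes imitate the slow part of the edge's influence. The probed signals are unchanged. Since $m_t$ depends only on past probed signals, $y$ and $\widetilde y$ generate the same filtration. Substitution gives $\widetilde y_{t+1}=A'\widetilde y_t+\delta_{t+1}+x_{t+1}$, where
$$\delta_{t+1}=(\theta u-\gamma f)(b^\top y_t-m_t)-\gamma b'f^\top y_t+\big[(1-\rho)u+\gamma(L'u-f)\big]m_t .$$
The weights of the moving average sum to at most one, so (5) gives $\mathbb Em_t^2\le C/(1-\rho+\gamma)$. By (15) and (5), the three terms have mean squared norms at most constant multiples of
$$\theta\|u\|^2+\frac{\gamma^2}\theta,\qquad\frac\gamma{\min(d_k,d_j)},\qquad(1-\rho)\|u\|^2+\gamma\|L'u-f\|^2 .$$
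Each is $\lesssim_p1/(N\theta)$, because $D=N\theta^2$, $d_k\asymp_pD$, $d_j\ge c\sqrt D$ and $1-\rho\le\theta$. Fact (a), followed by restriction to $\mathcal S$, proves (18).

*Step 6: Conclusion.* Let $T\ll T_{k\ell}$. There is an $\mathcal F$-event of probability tending to one on which (17) holds and the divergences in (18) are uniformly $o(\log\ell)$. Put $\psi_j=P_j[\widehat g_{k\ell}=1]$. On this event, (14) gives $\psi_k\le\ell^{1/14}\psi_j+o(1)$ for all $j\in\mathcal D$. Averaging with weights $\pi_j$ yields
$$\pi_k\psi_k\le\ell^{-1/14}\sum_{j\in\mathcal D}\pi_j\psi_j+o(1)\pi_k.$$
Take expectations, use (16) off the event, and sum over the choices of $\ell$:
$$\mathbb P[\widehat g_{k\ell}=g_{k\ell}=1]\le\eta\,\ell^{-1/14}\,\mathbb P[\widehat g_{k\ell}=1]+o\big(\mathbb P[g_{k\ell}=1]\big).\qquad\square$$

Since the sequences are arbitrary, both conclusions hold uniformly over sets of pairs on which the hypotheses hold uniformly.

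### 3.3. Observing Every Node

The proof above obtains the term $(Nk)^{-1/4}$ from the latent neighbors of $k$. One might expect that term to disappear under full observability. However, the observed neighbors of a hub also mask one another as long as the learner cannot tell which nodes they are.

**Theorem 3.** *Under Assumption 1, let $k\to\infty$, and let the estimator see all $N$ signals.*

*(i) For probed $k<\ell$, if $T\ll N(1-\rho+\ell^{-1/2})\log\ell$, then $J(\{k\ell\})\to0$.*

*(ii) Let $k\ll N$, and let $\mathcal P_k$ be the set of probed pairs in $(k,2k]\times(N/2,N]$. If $T\ll N(Nk)^{-1/4}\log k$, then $J(\mathcal P_k)\to0$.*

*Proof.* Part (i) follows from (19) and Step 6 above.

For (ii), put $\mathcal K=(k,2k]$ and $\theta=(Nk)^{-1/4}$. Let $\mathcal C$ contain the nodes above $N/2$ with exactly one choice in $\mathcal K$, and let $M=|\mathcal C|$. By P1 and (2), $M\asymp_p\sqrt{Nk}$ and $\mathbb EM^2=O(Nk)$. The set $\mathcal P_k$ contains $\asymp\sqrt{Nk}$ edges in expectation. Nodes with several choices in $\mathcal K$ account for only $O(k)$ of these, and can be ignored.

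Let $\mathcal F$ now reveal $\tau$, which choices fall in $\mathcal K$, and all outcomes except the targets $X_v\in\mathcal K$ of the nodes $v\in\mathcal C$. Given $\mathcal F$, these targets are i.i.d. with a law $\pi$ proportional to $w_j$ on $\mathcal K$. Whp, $\max_j\pi_j\le k^{-1/2}$.

Degrees outside $\mathcal K$ are $\mathcal F$-measurable. The weight $\bar\gamma$ computed from their maximum equals $\gamma$ whp, by (3) and (4). Put
$$\bar A=\rho I-\bar\gamma\,\mathbb E[L\mid\mathcal F],\qquad\Lambda=L-\mathbb E[L\mid\mathcal F].$$
The only nonzero rows of $\Lambda$ are
$$\Lambda_v=\pi-e_{X_v}\quad(v\in\mathcal C),\qquad\Lambda_j=\sum_{v\in\mathcal C}(1_{X_v=j}-\pi_j)(e_j-e_v)\quad(j\in\mathcal K).$$
In particular, $\mathbb E[\sum_{j\in\mathcal K}\|\Lambda_j\|^2\mid\mathcal F]\le2M$.

Define an $\mathcal F$-measurable reference law $Q$ by $y_{t+1}=\bar Ay_t+\mu_t+x_{t+1}$. Here $\mu_0=0$, the vector $\mu_t$ vanishes outside $\mathcal K$, and
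$$\mu_{j,t}=(1-\theta)\mu_{j,t-1}+\theta\,[y_t-\bar Ay_{t-1}]_j,\qquad j\in\mathcal K.$$
We bound the divergence from $Q$ of the true law $P_{\mathcal G}$ given the graph. We may assume that $\gamma=\bar\gamma$ and that Lemma 1 applies.

Under $P_{\mathcal G}$, the variable $\mu_{j,t}$ is the average in (15) with $b=-\gamma\Lambda_j$, plus an average of inputs with variance at most $\theta$. The mean squared drift mismatch at $j\in\mathcal K$ is therefore at most $32\gamma^2\|\Lambda_j\|^2/\theta+2\theta$.

At $v\in\mathcal C$, convexity and (5) bound the mean squared mismatch by $C\gamma(1/d_{X_v}+\sum_j\pi_j/d_j)$. Let $M_j$ count the targets equal to $j$. Then $d_j\ge\max(1,M_j)$ and $\mathbb E[1/(1+M_j)\mid\mathcal F]\le1/(M\pi_j)$. So the sum of these bounds over $\mathcal C$ is $\lesssim_p\gamma k$. By (a),
$$\mathrm{KL}(P_{\mathcal G}\|Q)\lesssim_pT\Big(\frac{\gamma^2M}\theta+k\theta+\gamma k\Big)\lesssim_p\frac{TM}{N\theta}=o(M\log k).\tag{21}$$

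Fix $\varepsilon>0$. Let $R$ count the declared pairs of $\mathcal P_k$ in $\mathcal K\times\mathcal C$, and let $R'\le M$ count the correct ones. Put $E=\{R\le M/\varepsilon,\ R'\ge\varepsilon M\}$. If the data follow $Q$, they are independent of the targets given $\mathcal F$. Given $\mathcal F$ and the declarations, $R'$ is then a sum of independent indicators with mean at most $Rk^{-1/2}$. By Chernoff's bound, the probability of $E$ in that experiment is at most
$$(e\,\varepsilon^{-2}k^{-1/2})^{\varepsilon M}\le k^{-\varepsilon M/3}.$$
Apply (14) for each graph with $z=\varepsilon M(\log k)/6$, and average. By (21), the true probability of $E$ tends to zero.

Finally, $R'\le\varepsilon R+\varepsilon M+M1_E$, and $\mathbb E[M1_E]=o(\sqrt{Nk})$ by Cauchy-Schwarz. Hence $\limsup J(\mathcal P_k)\le C\varepsilon$, with $\varepsilon$ arbitrary. $\square$

For $N^c\le k\ll N$, Theorems 2 and 3 show that the threshold of $\mathcal P_k$ has the same order under partial and full observability.

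### 3.4. The Whole Probed Subgraph

**Corollary 1.** *Under Assumption 1, let $\mathcal P$ contain all probed pairs, and put*
$$T_{\rm most}=\big(N(1-\rho)+\sqrt N\big)\log N,\qquad T_{\rm all}=N(1-\rho)\log N+N.$$
*(i) The limit $J(\mathcal P)\to1$ is achievable if $T\gg T_{\rm most}$. Every estimator has $J(\mathcal P)\to0$ if $T\ll T_{\rm most}$.*

*(ii) The probed subgraph can be recovered exactly whp if $T\gg T_{\rm all}$. Every estimator fails whp if $T\ll T_{\rm all}$.*

*Both converses hold even when all $N$ signals are observed.*

*Proof.* (i) There are $\asymp N$ probed edges in expectation. By P2, only $O(\sqrt\varepsilon N)$ of them have an endpoint below $\varepsilon N$. All other pairs have $T_{k\ell}\asymp T_{\rm most}$, so Theorems 2 and 3(i) apply to them uniformly. With $z=3\log\ell$, the expected total number of false alarms is $O(1)$ by Lemma 2. Let $\varepsilon\to0$.

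(ii) Use $z=z_N\log\ell$, with $z_N\to\infty$ slowly. By (3) and (4), the maximum of the right side of (7) over $k<\ell$ is $\lesssim_pz_NT_{\rm all}$. The probability of any error is thus at most $C\sum_{\ell\ge2}\ell^{1-z_N}+o(1)\to0$.

For the converse, pass to a subsequence. If $T\ll N$, put $N'=\lfloor N/T\rfloor$. Otherwise we may assume $T\ll N(1-\rho)\log N$, and we put $N'=N$. In both cases, Theorem 3(i) applies uniformly to the probed pairs within $(N'/2,N']$.

By P1, these pairs contain at least $cN'$ edges whp. They never contain more than $\eta N'$, so we may assume that the estimator declares at most that many. It then finds $o(N')$ of them in expectation, and Markov's inequality completes the proof. $\square$

## 4. ILLUSTRATIVE EXAMPLES

*The order in which edges appear.* For fixed $\rho<1$, formula (13) has order $N\log\ell$, whatever $k$. At $\rho=1$ it gives the following thresholds, always with $k\to\infty$.

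| Endpoints | $k$ | $\ell$ | Threshold |
|---|---|---|---|
| Two peripheral nodes | $\asymp N$ | $\asymp N$ | $N^{1/2}\log N$ |
| Intermediate hub and peripheral node | $\asymp\sqrt N$ | $\asymp N$ | $N^{5/8}\log N$ |
| Early hub and peripheral node | $N^{o(1)}$ | $\asymp N$ | $N^{3/4+o(1)}$ |
| Two early hubs | $N^{o(1)}$ | $N^{o(1)}$ | $N^{1-o(1)}$ |

The periphery is learned first, from far fewer samples than there are probed nodes, and the core is learned last. The three terms of (13) can be read as three obstacles: the common damping, the forgetting rate of the younger endpoint, and interference from the other neighbors of the older one.

*An arbitrary graph.* Read $\gamma$ as a known time step and put $1-\rho=\gamma\kappa$. Then (1) is the Euler scheme for a diffusion with drift matrix $-(\kappa I+L)$. By Theorem 1 and a union bound, any probed subgraph is recovered with probability $1-\delta$ in observation time
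$$\gamma T=O\big((\kappa+d_{\max})\log(N/\delta)\big).$$
This allows $\kappa=0$ and any latent set. For comparison, [5, Thm. 2.1] treats the fully observed continuous-time model with $\kappa>0$, and the factor multiplying its logarithm is $d_{\max}^2(1+d_{\max}/\kappa)^5(d_{\max}+\kappa^2)$.

## 5. CONCLUSION

Under Assumption 1 and with Gaussian inputs, formula (13) gives the order of the learning time of a probed edge, from the stable regime up to exact consensus. At consensus, almost exact recovery needs about the square root of the number of samples required for exact recovery.

We have not determined the constants in the thresholds. The edgewise theorem excludes bounded $k$, although the exact recovery result includes those edges. Under full observability, the necessity of the hub term is proved on average over a block of pairs, with $\log k$ in place of $\log\ell$. Whether it holds for each individual pair remains open.
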